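# Sharp Distortion Thresholds for Minimizing Polyak-Łojasiewicz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLNet of Wang, Dvijotham and Manchester is half the squared norm of a certified bi-Lipschitz network. It satisfies the Polyak-Łojasiewicz inequality, and its unique minimizer can be computed by inverting the layers one at a time. This paper determines when the minimizer can also be found from values and gradients alone. The answer depends on one number, $\Theta=\sum_k\arcsin\frac{\tau_k-1}{\tau_k+1}$, where $\tau_k$ is the certified distortion of layer $k$. If $\Theta<\pi/2$, a randomized momentum method converges linearly, at a rate independent of dimension, width and smoothness. If $\Theta>\pi/2$, every randomized first-order method needs, on some ReLU PLNet, exponentially many queries in the dimension to reduce the loss by one percent. Gradient descent has its own sharp threshold, $\Theta=\pi/4$. When the number of layers is unrestricted, the two critical distortions are exactly $e^{\pi}$ and $e^{\pi/2}$.

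## 1 Introduction

A learned surrogate loss is often passed to a general-purpose optimizer that sees only values and gradients. It is therefore useful to have model classes on which such optimizers are guaranteed to succeed.

Wang et al. (2024) proposed the *PLNet*, $f(x)=\frac12\|G(x)\|^2$, where $G$ is a composition of orthogonal layers and $K$ certified monotone layers. Its flexibility is controlled by the certified *distortion* $\tau$ of $G$. They proved that $f$ satisfies the Polyak-Łojasiewicz (PL) inequality, and they compute its minimizer by inverting $G$ layer by layer. They also noted that the usual convergence theorem for PL functions requires a Lipschitz gradient, which a PLNet need not have. With ReLU activations the gradient is not even continuous.

In this paper we ask: *how large can the certified distortion be before first-order methods lose their guarantee?* The complexity does not deteriorate gradually. It jumps from dimension-free to exponential at an explicit value.

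| Monotone layers $K$ | 1 | 2 | 3 | $K\to\infty$ |
|---|---|---|---|---|
| Gradient descent | 5.83 | 5.02 | 4.90 | $e^{\pi/2}\approx4.81$ |
| All first-order methods | $\infty$ | 33.97 | 27 | $e^{\pi}\approx23.14$ |

*Table 1. Critical distortion when $\tau$ is divided evenly among the layers.*

### 1.1 Contributions

- We show that gradient descent converges linearly if the total angle $\Theta$ is below $\pi/4$. Above $\pi/4$ it can fail with any deterministic step-size rule (Theorem 3.1).
- We prove a dimension-free linear rate for $\Theta<\pi/2$ and an exponential lower bound for $\Theta>\pi/2$ (Theorem 3.2). This is the main result. It covers every number of layers and every division of the distortion among them.
- We obtain the lower bounds for finite ReLU networks that satisfy the original semidefinite certificate, with exact values and gradients and unrestricted queries.

### 1.2 Related work

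**PL functions.** With a Lipschitz gradient, gradient descent converges linearly (Karimi et al., 2016), and its rate is optimal (Yue et al., 2023). Smooth PL functions are nonlinear least-squares functions (Boumal et al., 2026). The guarantees of Fatkhullin et al. (2024) for convex functions composed with invertible maps require weak convexity or smoothness. The PLNet certificate bounds neither.

**Nonsmooth methods.** Zhang et al. (2020) and Cutkosky et al. (2023) find Goldstein stationary points at dimension-free rates. Kong and Lewis (2024) and Lewis and Pirani (2026) study growth conditions under which such methods converge nearly linearly. Our algorithm is a restarted version of that of Cutkosky et al. We show that the certificate makes it globally linearly convergent.

**Oracle lower bounds.** The closest work is by Kornowski and Shamir (2022). For general Lipschitz functions, they hide all descent in a narrow channel with a random direction and an entrance that no algorithm can hit exactly. We borrow this plan. The new steps are to build the channel from certified layers at the smallest possible distortion, and to keep it hidden when those layers are finite networks. Planting misleading gradients at the queries of a deterministic method is also a known device (Jordan et al., 2022). The recent exponential bounds of Kornowski (2026) and Ding and Yuan (2026) concern deterministic methods and Goldstein stationarity.

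**Certified networks.** Adding angles under composition is standard for scaled relative graphs (Ryu et al., 2022). We use the universality of norm-constrained ReLU networks, proved by Goujon (2026) and extended by Murari et al. (2026).

## 2 Preliminaries

Norms are Euclidean or spectral, and $\angle(a,b)\in[0,\pi]$ is the angle between nonzero vectors. We first recall the model of Wang et al. (2024).

**Definition 2.1.** A **certified layer** with bounds $0<\mu<\nu$ is a map $F:\mathbb R^n\to\mathbb R^n$ given by
$$z=\sigma(Wz+Ux+b),\qquad F(x)=\mu x+Yz+b_y .$$
The activation $\sigma$ has slopes in $[0,1]$, and $W$ connects each hidden layer only to the next one. For some positive diagonal $\Lambda$, and with $\gamma=\nu-\mu$,
$$Y=U^\top\Lambda,\qquad 2\Lambda-\Lambda W-W^\top\Lambda\succeq\tfrac2\gamma Y^\top Y. \tag{1}$$

**Definition 2.2.** Let $G$ be a composition of $K$ certified layers with bounds $(\mu_k,\nu_k)$, interleaved with orthogonal affine maps. Put
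$$\tau_k=\frac{\nu_k}{\mu_k},\qquad\theta_k=\arcsin\frac{\tau_k-1}{\tau_k+1},\qquad\Theta=\sum_{k=1}^K\theta_k .$$
We call $f=\frac12\|G\|^2$ a **PLNet of type** $\theta=(\theta_1,\dots,\theta_K)$, and $\Theta$ its **total angle**.

We have set the additive constant of the PLNet to zero. After multiplying $f$ by a constant and rescaling the layers, we may assume $\mu_k=1-\sin\theta_k$ and $\nu_k=1+\sin\theta_k$. From now on $\mu=\prod\mu_k$, $\nu=\prod\nu_k$ and $\tau=\nu/\mu$. We write $u=\|G\|$ and $x^\star=G^{-1}(0)$.

**Lemma 2.3.** *Every PLNet of type $\theta$ can be written as $\frac12\|G\|^2$ with*
$$G=(I+N_K)\circ\cdots\circ(I+N_1),\qquad \operatorname{Lip}(N_k)\le\sin\theta_k. \tag{2}$$
*Every map (2) is a $(\mu,\nu)$-bi-Lipschitz bijection with $\angle(G(x)-G(x'),x-x')\le\Theta$ for $x\ne x'$. For almost every $x$, it also satisfies $\angle(DG(x)^\top v,v)\le\Theta$ for all $v\neq0$.*

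We always use the form (2).

**Remark 2.4.** Strong monotonicity and Lipschitzness alone give the larger angle $\arccos(1/\tau_k)$. The stronger property (2) is implicit in the proof of the certificate in Wang et al. (2024).

**First-order algorithms.** A query at $x$ returns $f(x)$ and a Clarke subgradient $g$, with $g=\nabla f(x)$ whenever the gradient exists. An algorithm knows $n$ and $\theta$ and starts at $x^1=0$. Each later query is a Borel function of a random seed and the previous answers. Its output counts as a query.

The upper bounds hold for any choice of subgradients. For the lower bound we fix the rule
$$g=\lim_{t\downarrow0}\nabla f\big(x+(t,t^2,\dots,t^n)\big), \tag{3}$$
which is well defined when $G$ is piecewise affine.

## 3 Thresholds for first-order methods

### 3.1 Gradient descent

The gradient is within angle $\Theta$ of $G(x)$, which is within angle $\Theta$ of $x-x^\star$. If $2\Theta$ is acute, the classical angle argument for subgradient methods applies (Shor, 1985). This condition is sharp.

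**Theorem 3.1.**

*(a) Let $\Theta<\pi/4$. For every PLNet of type $\theta$ and every $x\ne x^\star$, the step $x^+=x-\cos(2\Theta)\frac{u(x)}{\nu}\frac{g}{\|g\|}$ satisfies*
$$\|x^+-x^\star\|^2\le\Big(1-\frac{\cos^22\Theta}{\tau}\Big)\|x-x^\star\|^2 .$$

*(b) Let $\Theta>\pi/4$ and $n\ge2$. Consider $x^{j+1}=x^j-\alpha_j\nabla f(x^j)$, where $\alpha_j\in\mathbb R$ is chosen by any deterministic rule, possibly using a bounded number of extra queries. For every $T$ there is a ReLU PLNet of type $\theta$, differentiable at $x^1,\dots,x^T$, with*
$$0<f(x^1)\le f(x^2)\le\dots\le f(x^T).$$

### 3.2 General first-order methods

A method with memory needs less. It suffices that all gradients near $x$ make an acute angle with one common vector, and $G(x)$ is such a vector when $\Theta<\pi/2$. The algorithm does not have to know it.

Let $s=\sin(\pi/4-\Theta/2)$ and $M=\lceil4\tau^2/s^2\rceil$. An *epoch* starting from $x\ne x^\star$ sets
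$$b=\frac{s\,u(x)}{2\nu},\qquad \rho=\frac{bs}{8\tau},\qquad D=\frac bM,\qquad y_0=x,\qquad v_1=0 .$$
For $j=1,\dots,M$, it draws $t_j$ uniformly from $[0,1]$ and $\omega_j$ uniformly from the ball of radius $\rho$. It then computes
$$\begin{aligned}
g_j&=\nabla u(y_{j-1}+t_jv_j+\omega_j),\\
y_j&=y_{j-1}+v_j,\\
v_{j+1}&=\Pi_D\big(v_j-Dg_j/(\nu\sqrt M)\big).
\end{aligned} \tag{4}$$
Here $\Pi_D$ projects onto the ball of radius $D$, and $\nabla u=\nabla f/\sqrt{2f}$. The next epoch starts from $y_M$.

**Theorem 3.2.**

*(a) Let $\Theta<\pi/2$ and $\epsilon,\zeta\in(0,1)$. For every $n$ and every PLNet of type $\theta$, running*
$$\Big\lceil\frac{8\tau}{s^2}\ln\frac1{\zeta\sqrt\epsilon}\Big\rceil$$
*epochs of (4), with $M+1$ queries each, gives a point with $f(x)\le\epsilon f(0)$ with probability at least $1-\zeta$.*

*(b) Let $\Theta>\pi/2$. There is $c>0$, depending only on $\theta$, with the following property. For all $n\ge2$, all $T$ and every randomized first-order algorithm, there is a ReLU PLNet of type $\theta$ on $\mathbb R^n$ such that*
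$$\Pr\Big[\min_{j\le T}f(x^j)\ge0.99\,f(0)>0\Big]\ge1-3Te^{-cn}.$$

**Remark 3.3.** Above the threshold the complexity is exactly exponential in $n$. Indeed, $x^\star$ lies within $u(x)/\mu$ of $x$, so searching a net of $(1+4\tau)^n$ points halves $u$. Layerwise inversion, in contrast, has a dimension-free rate for every $\theta$.

### 3.3 Thresholds in terms of distortion

We have $\tau_k=\tan^2(\pi/4+\theta_k/2)$, and hence $\ln\tau_k=2\int_0^{\theta_k}\sec t\,dt$. This function is convex, exceeds $2\theta_k$, and is asymptotic to $2\theta_k$ at zero. The next statement follows.

**Corollary 3.4.** *For given $\tau$ and $K$, the even split maximizes $\Theta$. It gives $\Theta=\alpha$ exactly when $\tau=\tan^{2K}\big(\frac\pi4+\frac{\alpha}{2K}\big)$. Consequently, PLNets of certified distortion $\tau$ admit a dimension-free first-order method for every type if and only if $\tau\le e^\pi$. For gradient descent, the corresponding condition is $\tau\le e^{\pi/2}$.*

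**Example 3.5.** The solver comparison of Wang et al. (2024) uses $K=2$ with $\tau=5$ and $\tau=50$. The first value is below both thresholds for any split. The second, split evenly, is above both. Our lower bounds concern the worst case in this class, not their trained networks.

## 4 Construction of hard networks

### 4.1 A false minimum

The central construction is a map whose norm appears to be radial, with a positive minimum at the origin. The appearance is exact outside a double cone of exponentially small measure.

**Proposition 4.1.** *Let $\Theta>\pi/2$. There are $\eta\in(0,1)$, constants $\kappa_k<\sin\theta_k$, and $p\in\mathbb C$ with $\operatorname{Im}p\ge0$, all depending only on $\theta$, with the following property. For every $n\geq2$ and every unit vector $w\in\mathbb R^n$, there is a map $G_w$ of the form (2), with $\operatorname{Lip}(N_k)\le\kappa_k$, such that*
$$\|G_w(x)\|=\big|\,i+p\|x\|\,\big|\ge1\quad\text{on}\quad V_w=\{x:|\langle x,w\rangle|<\|x\|\sin\eta\}.$$
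*Each $N_k$ is smooth on the image of $V_w$ under the first $k-1$ layers.*

Near the origin, $G_w$ is close to $w$. The layers spend their angle turning the direction $w$ by $\pi/2$, so that a move along $w$ does not change $\|G_w\|$ to first order. Farther out, we reduce the turn so that the turned direction stays perpendicular to $G_w(x)$.

### 4.2 Realization by certified layers

Let $\mathcal N_\kappa$ be the class of maps that agree, on each compact set, with $\kappa$ times a ReLU multilayer perceptron (MLP) whose weight matrices have norm at most one. We use two facts from Goujon (2026, Theorem 1 and Lemmas 5 and 11):

- Every 1-Lipschitz map between Euclidean spaces is, on each compact set, a uniform limit of such MLPs.
- $\mathcal N_\kappa\circ\mathcal N_{\kappa'}\subset\mathcal N_{\kappa\kappa'}$ and $\mathcal N_\kappa+\mathcal N_{\kappa'}\subset\mathcal N_{\kappa+\kappa'}$.

**Proposition 4.2.** *Let $N:\mathbb R^n\to\mathbb R^n$ belong to $\mathcal N_\kappa$ with $\kappa<\sin\theta_k$. On any given compact set, $I+N$ equals a certified ReLU layer with bounds $1\mp\sin\theta_k$.*

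We also need to approximate derivatives.

**Lemma 4.3.** *Let $N:\mathbb R^n\to\mathbb R^{n'}$ be $\kappa$-Lipschitz, and $C^1$ on an open set $V$.*

1. *There are $N^l\in\mathcal N_\kappa$ such that $N^l\to N$ locally uniformly on $\mathbb R^n$ and $DN^l\to DN$ in $L^\infty_{\rm loc}(V)$.*
2. *Suppose $V=\mathbb R^n$ and $N$ is nonnegative with compact support. Then we can also require $0\le N^l\le N$ entrywise on $\{\|x\|\le l\}$.*
3. *For finite $Z\subset V$ and $\kappa'>\kappa$, some map in $\mathcal N_{\kappa'}$ is affine near each point of $Z$ and has the same value and derivative as $N$ at that point.*

Approximation alone does not prove Theorem 3.2(b), since an algorithm might read $w$ from the low-order digits of an exact answer. A small random change of input coordinates prevents this. It also keeps the algorithm from querying the vertex of the cone.

## 5 Conclusion

The first-order complexity of PLNets is governed by the total angle of the certificate. Distortion up to $e^{\pi/2}$ is safe for gradient descent, and distortion up to $e^\pi$ is safe for a randomized momentum method. Neither constant can be increased. For $\Theta>\pi/2$, access to the individual layers gives an exponential advantage in query complexity.

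We have not treated the boundary cases $\Theta=\pi/4$ and $\Theta=\pi/2$, or optimized the polynomial factors in the upper bounds. The hard networks depend on the algorithm and on $T$, and we give no bound on their size.

## References

- Arora, R., Basu, A., Mianjy, P., Mukherjee, A. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Boumal, N., Criscitiello, C., Rebjock, Q. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- Cutkosky, A., Mehta, H., Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Ding, Y., Yuan, Y. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
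- Fatkhullin, I., He, N., Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Jordan, M. I., Lin, T., Zampetakis, M. On the complexity of deterministic nonsmooth and nonconvex optimization. arXiv:2209.12463, 2022.
- Karimi, H., Nutini, J., Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. ECML PKDD, 2016.
- Kong, S., Lewis, A. S. Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655, 2024.
- Kornowski, G. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
- Kornowski, G., Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022. arXiv:2104.06763.
- Lewis, A. S., Pirani, F. M. Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642, 2026.
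- Murari, D., Furuya, T., Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Ryu, E. K., Hannah, R., Yin, W. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.*, 2022.
- Shor, N. Z. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
- Wang, R., Dvijotham, K., Manchester, I. R. Monotone, bi-Lipschitz, and Polyak-Łojasiewicz networks. ICML, 2024. arXiv:2402.01344.
- Yue, P., Fang, C., Lin, Z. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT, 2023.
- Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs

### A.1 Proof of Lemma 2.3

Let $\Delta$ denote the difference between two evaluations of a layer. The slope restriction gives $\langle W\Delta z+U\Delta x-\Delta z,\Lambda\Delta z\rangle\ge0$. By (1),
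$$\langle\Delta x,Y\Delta z\rangle\ge\langle(I-W)\Delta z,\Lambda\Delta z\rangle\ge\|Y\Delta z\|^2/\gamma .$$
Equivalently, $\|Y\Delta z-\frac\gamma2\Delta x\|\le\frac\gamma2\|\Delta x\|$. In our normalization $\gamma/2=\sin\theta_k=1-\mu_k$, so the layer differs from $I$ by a $\sin\theta_k$-Lipschitz map.

This property is preserved by translations and by orthogonal conjugation. We can therefore move all orthogonal matrices to the output, where they do not affect $f$. This gives (2).

Each $I+N_k$ is a $(\mu_k,\nu_k)$-bi-Lipschitz bijection, by the contraction principle. It turns differences by at most $\theta_k$, and angles obey the triangle inequality. Bi-Lipschitz maps preserve null sets, so almost everywhere $DG$ is the product of the matrices $I+DN_k$. Their transposes are also within $\sin\theta_k$ of $I$, which gives the last claim. ∎

### A.2 Proof of Theorem 3.1

**(a)** Put $a=\cos2\Theta$ and $d=\|x-x^\star\|$. Almost everywhere $g=DG^\top G$, and Lemma 2.3 gives
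$$\langle g,x-x^\star\rangle\ge a\,d\,\max\{\|g\|,\mu^2d\}.$$
This inequality is preserved by limits and by convex combinations of $g$. It therefore holds for every Clarke subgradient at every point (Clarke, 1983, Theorem 2.5.1). In particular, $g\neq0$.

The step length $\ell=au(x)/\nu$ lies in $[ad/\tau,\,ad]$. Hence
$$\|x^+-x^\star\|^2\le d^2-2a\ell d+\ell^2\le d^2-a\ell d\le(1-a^2/\tau)d^2 .$$

**(b)** Choose $\varphi_k\in(0,\theta_k)$ with sum $\pi/4$. Let $R_k$ rotate the first two coordinates by $\varphi_k$ and fix the others. Then $\|\cos\varphi_k\,R_k^{\pm1}-I\|=\sin\varphi_k$. Put $R=\prod R_k$ and $\beta=\prod\cos\varphi_k$.

Run the method for $T$ steps, answering every query with
$$f(x)=\tfrac12\beta^2\|x+e_1\|^2,\qquad g=\beta^2R^2(x+e_1). \tag{5}$$
The iterates stay in the first coordinate plane, where $g\perp x+e_1$. Their reported values are therefore positive and nondecreasing. It remains to realize (5) on the finite set of queries.

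Start from the linear layers $\cos\varphi_k\,R_k$, with the first precomposed with $x\mapsto x+e_1$. Write them as $I+N_k^0$, and let $Z_k$ be the set of inputs to layer $k$ produced by the queries. On small disjoint balls around the points $z\in Z_k$, define
$$N_k(z+h)=N_k^0(z)+(\cos\varphi_k\,R_k^\top-I)h .$$
As the radii tend to zero, the Lipschitz constant on the union of the balls tends to $\sin\varphi_k$. Fix radii for which it is below $\sin\theta_k$, and extend $N_k$ by Kirszbraun's theorem.

Lemma 4.3(3) and Proposition 4.2 give certified ReLU layers with the same values and derivatives on $Z_k$. At each query their composition has $G(x)=\beta R(x+e_1)$ and $DG(x)=\beta R^\top$. This yields (5). ∎

### A.3 Proof of Theorem 3.2(a)

Consider one epoch and put $e=G(x)/u(x)$. Every query $z$ lies within $b+\rho\le2b$ of $x$. Thus $\|G(z)-G(x)\|\le s\,u(x)$, so $G(z)\ne0$ and $\angle(G(z),e)\le\pi/4-\Theta/2$.

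Because of the noise $\omega_j$, almost surely Lemma 2.3 applies at every query. Since $\nabla u=DG^\top G/\|G\|$, we obtain
$$\mu\le\|g_j\|\le\nu,\qquad\langle g_j,e\rangle\ge\mu\cos(\pi/4+\Theta/2)=s\mu .$$

The $v_j$ follow projected online gradient descent with step $\alpha=D/(\nu\sqrt M)$ (Zinkevich, 2003). Summing the inequalities
$$\|v_{j+1}+De\|^2\le\|v_j+De\|^2-2\alpha\langle g_j,v_j+De\rangle+\alpha^2\nu^2$$
gives $\sum_j\langle g_j,v_j+De\rangle\le D\nu\sqrt M\le bs\mu/2$. Therefore $\sum_j\langle g_j,v_j\rangle\le-bs\mu/2$.

Let $\bar u(y)=\mathbb E\,u(y+\omega_1)$, so that $|\bar u-u|\le\nu\rho=bs\mu/8$. Given the past, the expectation of $\langle g_j,v_j\rangle$ is $\bar u(y_j)-\bar u(y_{j-1})$. Hence
$$\mathbb E\,u(y_M)\le u(x)-\frac{bs\mu}{2}+\frac{bs\mu}{4}=\Big(1-\frac{s^2}{8\tau}\Big)u(x).$$
Iterate this bound and apply Markov's inequality. ∎

### A.4 Proof of Theorem 3.2(b)

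We may assume that the algorithm never repeats a query, since it can reuse the earlier answer and query a new point instead. We record each answer as $a^j=(u(x^j),\nabla u(x^j))\in\mathbb R^{n+1}$, which determines the answer for $f$.

Take $\eta,\kappa_k,p$ from Proposition 4.1. Choose $\delta>0$ such that
$$\kappa_1(1+\delta)+\delta<\sin\theta_1,\qquad0.99\,(1+|p|\delta)^2<1. \tag{6}$$

**Step 1: a random change of coordinates.** Enumerate the open balls $B_m$ with rational center and radius. Let $B_m'$ be the concentric closed ball of twice the radius. Choose smooth nonnegative maps $h_m:\mathbb R^n\to\mathbb R^{n+1}$, supported in $B'_m$, whose entries restrict on $B_m$ to a basis of the affine functions.

Let $\Xi_m$ be independent and uniform on $[0,1]^{n\times(n+1)}$. Define
$$J(x)=x+\sum_m\epsilon_m\Xi_mh_m(x),$$
where the $\epsilon_m>0$ satisfy
$$(n+1)\sum_m\epsilon_m\big(\sup\|h_m\|+\operatorname{Lip}h_m\big)\le\delta .$$
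Then $J$ is $C^1$, and $J-I$ is $\delta$-Lipschitz and bounded by $\delta$.

Run the algorithm on the reference function $u_*(x)=\big|i+p\|J(x)\|\big|$, returning gradient zero if $J(x)=0$. Denote its queries by $x^j$ and its answers by $a^j$.

Call $\mathbf m=(m_1,\dots,m_j)$ *admissible* if $B'_{m_1},\dots,B'_{m_j}$ are pairwise disjoint. Let $E_{\mathbf m}$ be the event that $x^t\in B_{m_t}$ for all $t\le j$. For each $j$, these countably many events cover the probability space. They have the following property.

> $(*)$ The event $E_{\mathbf m}$ does not depend on $\Xi_{m_j}$. On this event, neither do $x^1,\dots,x^j$ and $a^1,\dots,a^{j-1}$.

Indeed, on $E_{\mathbf m}$, changing $\Xi_{m_j}$ leaves the function unchanged near $x^1,\dots,x^{j-1}$. The run is then the same up to query $j$.

Condition on everything except $\Xi_{m_j}$. On $E_{\mathbf m}$, the pair $(J(x^j),DJ(x^j))$ is an invertible affine function of $\Xi_{m_j}$. Hence, almost surely, $J(x^j)\ne0$ for all $j\le T$.

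**Step 2: hiding the cone.** For fixed $z\ne0$ and uniformly random $w$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr[z\notin V_w]\le2e^{-cn}$, with $c=\frac12\sin^2\eta$. The reference run does not involve $w$. We can therefore fix $w$ so that the event
$$\Omega=\{J(x^j)\in V_w\text{ for all }j\le T\}$$
has probability at least $1-2Te^{-cn}$.

On $\Omega$, the functions $u_*$ and $\|G_w\circ J\|$ agree near every query. Moreover, by (6),
$$u_*(x^j)^2\ge1>0.99\,u_*(0)^2. \tag{7}$$

**Step 3: finite networks.** Apply Lemma 4.3(1) to the residuals $N_k$ of $G_w$, and call the resulting composition $G_w^l$. Apply Lemma 4.3(2) to each $h_m$, and put
$$J^l=I+\sum_{m\le l}\epsilon_m\Xi_mh_m^l,\qquad G^l=G^l_w\circ J^l .$$
By dominated convergence in $m$, we have $J^l\to J$ locally uniformly and $DJ^l\to DJ$ in $L^\infty_{\rm loc}$.

Absorb $J^l$ into the first layer. Its residual becomes $(J^l-I)+N_1^l\circ J^l$, which belongs to $\mathcal N_{\delta+\kappa_1(1+\delta)}$. By (6) and Proposition 4.2, $\frac12\|G^l\|^2$ agrees on any given ball with a ReLU PLNet of type $\theta$.

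Let $x^{j,l}$, $a^{j,l}$ and $E^l_{\mathbf m}$ refer to the run on $G^l$, with the same seed and the same matrices $\Xi_m$. Fix the seed in Steps 4 and 5.

**Step 4: the answers have bounded density.** We claim that for each admissible $\mathbf m$ of length $j$ there is $C$ such that, for all large $l$ and all Borel sets $S$,
$$\Pr\big[E^l_{\mathbf m},\ (a^{1,l},\dots,a^{j,l})\in S\big]\le C\operatorname{vol}(S). \tag{8}$$

For large $l$, the map $h^l_{m_j}$ vanishes on $B_{m_1},\dots,B_{m_{j-1}}$, so $(*)$ holds for this run too. Condition on all matrices except $\Xi_{m_j}$. On $E^l_{\mathbf m}$, put $(z,A)=(J^l,DJ^l)(x^{j,l})$, with derivatives selected as in (3).

The square matrix $[h^l_{m_j},Dh^l_{m_j}]$ converges uniformly on $B_{m_j}$ to a matrix with constant nonzero determinant. Thus $(z,A)$ has bounded density and bounded support, uniformly in large $l$ and in the conditioning.

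For almost every $z$, the answer is $(H(z),A^\top\nabla H(z))$, where $H=\|G_w^l\|$. Consider the two maps
$$A\mapsto A^\top\nabla H(z),\qquad z\mapsto H(z).$$
Each sends Lebesgue measure on a bounded set to a measure with uniformly bounded density. For the first, this follows from $\|\nabla H(z)\|\ge\mu$. For the second, it follows because the $G^l_w$ are $(\mu,\nu)$-bi-Lipschitz and locally uniformly bounded.

By Fubini's theorem, $a^{j,l}$ has a uniformly bounded conditional density. Induction on $j$ proves (8).

**Step 5: the runs converge.** We show that $x^{j,l}\to x^j$ and $a^{j,l}\to a^j$ in probability on $\Omega$.

Suppose the first $j$ queries converge, as they do for $j=1$. Then the first $j$ answers converge. Indeed, $J(x^t)\in V_w$, and the layers and their derivatives converge uniformly, to continuous limits, near the successive images of $x^t$.

Fix an admissible $\mathbf m$ of length $j$. Since the balls are open, $\Pr[(\Omega\cap E_{\mathbf m})\setminus E^l_{\mathbf m}]\to0$. By Lusin's theorem, there is an open set $S$ of arbitrarily small volume on whose complement the rule for query $j+1$ is continuous. Since $S$ is open, (8) passes to the limit:
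$$\Pr\big[\Omega\cap E_{\mathbf m},\ (a^1,\dots,a^j)\in S\big]\le C\operatorname{vol}(S).$$
Consequently, for every $\epsilon>0$,
$$\limsup_l\Pr\big[\Omega\cap E_{\mathbf m},\ \|x^{j+1,l}-x^{j+1}\|>\epsilon\big]\le2C\operatorname{vol}(S).$$
The left side is therefore zero. The events $E_{\mathbf m}$ form a countable cover, which completes the induction.

**Step 6: fixing the instance.** Integrate over the seed and use (7). For large $l$, with probability greater than $1-3Te^{-cn}$,
$$\|G^l(x^{j,l})\|^2\ge0.99\,\|G^l(0)\|^2>0\quad\text{for all }j\le T .$$
Fix such an $l$, and then fix matrices $\Xi_m$ for which the same strict probability bound holds over the seed alone. The bound persists if we also require all queries to lie in a sufficiently large open ball. Realize $G^l$ by certified layers on that ball, as in Step 3. ∎

### A.5 Proof of Proposition 4.1

Choose $\varphi_k\in(0,\theta_k)$ with sum $\pi/2$, and choose $\kappa_k\in(\sin\varphi_k,\sin\theta_k)$. Put $\alpha_k=\varphi_1+\dots+\varphi_k$, with $\alpha_0=0$, and $\beta=\prod\cos\varphi_k$. We identify $\mathbb C$ with the Euclidean plane and write $\det(a,b)=\operatorname{Im}(\bar ab)$.

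**Step 1: a quarter turn.** Define real-linear maps
$$S_kz=z-\sin\varphi_k\,\langle z,ie^{i\alpha_{k-1}}\rangle\,e^{i\alpha_k}.$$
They satisfy $\|S_k-I\|=\sin\varphi_k$ and $S_k(ie^{i\alpha_{k-1}})=\cos\varphi_k\,ie^{i\alpha_k}$. Set
$$p_0=1,\quad q_0=i,\qquad p_k=S_kp_{k-1},\quad q_k=S_kq_{k-1},\qquad p=p_K .$$
Then $q_K=-\beta$. Each $S_k$ preserves orientation, so $\det(p_k,q_k)>0$. We claim that
$$0\le\arg p_k\le\alpha_k,\qquad0\le\operatorname{Re}(p_k-p_{k-1})\le\sin\varphi_k\operatorname{Re}p_{k-1}. \tag{9}$$
Indeed, $p_k=p_{k-1}+b\sin\varphi_k\,e^{i\alpha_k}$, where
$$b=\operatorname{Re}p_{k-1}\sin\alpha_{k-1}-\operatorname{Im}p_{k-1}\cos\alpha_{k-1}.$$
By induction $b\in[0,\operatorname{Re}p_{k-1}]$, and (9) follows. In particular, $\operatorname{Re}p_k\ge1$ and $\operatorname{Im}p\ge0$.

**Step 2: reducing the turn.** For $\lambda\in[0,1]$, put $q_k^\lambda=(1-\lambda)q_k+\lambda ip_k$. Let $L^\lambda_k$ be the real-linear map with $1\mapsto p_k$ and $i\mapsto q_k^\lambda$. Note that $L_0^\lambda=I$. We claim that
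$$|L_k^\lambda v-L^\lambda_{k-1}v|\le\sin\varphi_k\,|L^\lambda_{k-1}v|,\qquad|L_k^\lambda v|\ge\mu|v|. \tag{10}$$

Let $C_k$ be complex multiplication by $p_k/p_{k-1}$. Then $\|C_k-I\|\le\sin\varphi_k$. The map $S_k-C_k$ annihilates $p_{k-1}$, so $(S_k-C_k)z$ is a fixed vector times $\det(p_{k-1},z)$. Put
$$t=\frac{(1-\lambda)\det(p_{k-1},q_{k-1})}{(1-\lambda)\det(p_{k-1},q_{k-1})+\lambda|p_{k-1}|^2}\in[0,1].$$
The denominator is $\det(p_{k-1},q^\lambda_{k-1})$, and therefore
$$t(S_k-C_k)q_{k-1}^\lambda=(1-\lambda)(S_k-C_k)q_{k-1}.$$
It follows that $tS_k+(1-t)C_k$ sends $p_{k-1}$ to $p_k$ and $q^\lambda_{k-1}$ to $q^\lambda_k$. This map is within $\sin\varphi_k$ of $I$, which proves both parts of (10).

Now take $\lambda(r)=\beta r/(1+\beta r)$ for $r>0$. This choice gives
$$q_K^{\lambda(r)}=\frac{-\beta+i\beta rp}{1+\beta r}=\frac{i\lambda(r)}{r}\,(i+rp). \tag{11}$$

**Step 3: planar maps.** For $r>0$ and $|\psi|<\eta$, define
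$$\begin{aligned}
\chi_0&=re^{i\psi},\\
\chi_k&=rp_k+r\psi\,q_k^{\lambda(r)}\qquad(0<k<K),\\
\chi_K&=(i+rp)\,e^{i\lambda(r)\psi}.
\end{aligned}$$
The function $(1+r)\lambda'(r)$ is bounded. Together with (11), this gives, for all $0\le k\le K$,
$$\partial_r\chi_k=p_k+O(\eta),\qquad r^{-1}\partial_\psi\chi_k=q_k^{\lambda(r)}+O(\eta),\qquad\operatorname{Re}\chi_k=r\big(\operatorname{Re}p_k+O(\eta)\big).$$
The implied constants depend only on $\theta$.

Take two points $(r,\psi)$ and $(r',\psi')$, and put $v=(r'-r)+ir(\psi'-\psi)$. Integrating first in $\psi$ at radius $r$, and then radially, gives
$$\Delta\chi_k=L_k^{\lambda(r)}v+O(\eta|v|).$$
By (9) and (10), we can fix $\eta$ so small that, for all $1\le k\le K$,
$$|\Delta(\chi_k-\chi_{k-1})|\le\kappa_k|\Delta\chi_{k-1}|,\qquad|\operatorname{Re}(\chi_k-\chi_{k-1})|\le\kappa_k\operatorname{Re}\chi_{k-1}. \tag{12}$$

**Step 4: revolution about $w$.** Each $x\in V_w$ is uniquely $r(\cos\psi\,\xi+\sin\psi\,w)$, with $r>0$, $|\psi|<\eta$ and $\xi\perp w$ a unit vector. Write $[a,\xi]=(\operatorname{Re}a)\,\xi+(\operatorname{Im}a)\,w$, and set
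$$\Gamma_k(x)=[\chi_k(r,\psi),\xi].$$
Then $\Gamma_0(x)=x$ and $\|\Gamma_K(x)\|=|i+rp|$. We have the identity
$$\|[a,\xi]-[a',\xi']\|^2=|a-a'|^2+\operatorname{Re}a\,\operatorname{Re}a'\,\|\xi-\xi'\|^2 .$$
The two inequalities in (12) control its two terms. They give
$$\|\Delta(\Gamma_k-\Gamma_{k-1})\|\le\kappa_k\|\Delta\Gamma_{k-1}\|$$
for every pair of points in $V_w$.

Hence $N_k(\Gamma_{k-1}(x)):=\Gamma_k(x)-\Gamma_{k-1}(x)$ is well defined and $\kappa_k$-Lipschitz. Extend it to $\mathbb R^n$ by Kirszbraun's theorem. The resulting composition $G_w$ equals $\Gamma_K$ on $V_w$.

Each $\Gamma_{k-1}$ is smooth and bi-Lipschitz, and so is a diffeomorphism onto an open set. On that set, $N_k=\Gamma_k\circ\Gamma_{k-1}^{-1}-I$ is smooth. ∎

### A.6 Proof of Proposition 4.2

Let $\gamma=2\sin\theta_k$, and choose an integer $R\ge2$ with $\kappa\le(1-1/R)\gamma/2$. On the compact set, $N=(1-1/R)\frac\gamma2\Phi$, where $\Phi$ is a ReLU MLP with $d\ge1$ hidden layers and weights of norm at most one.

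For $j=1,\dots,R$, introduce two blocks of $n$ units,
$$y_j=x,\qquad y_j'=x-y_j+\Phi(y_{j-1}),$$
omitting the last term when $j=1$. Large biases, subtracted again downstream, keep these ReLU units in their linear regime on the compact set.

Place $y_j$ in hidden layer $(j-1)d+1$ and $y'_j$ in the following layer. The copy of $\Phi$ that reads $y_{j-1}$ occupies the $d$ layers after $y_{j-1}$. Thus $W$ connects only consecutive layers. The output is
$$\Big(1-\frac\gamma2\Big)x+\frac{\gamma}{2R}\sum_j(y_j+y'_j)=x+N(x).$$

With $\Lambda=\frac\gamma{2R}I$ we have $Y=U^\top\Lambda$. It remains to check the inequality in (1). Let $z$ be an arbitrary vector in the hidden space, and use $y_j,y_j'$ for its corresponding blocks.

For each weight matrix $E$ of $\Phi$, we have $\langle a,Eb\rangle\le\frac12(\|a\|^2+\|b\|^2)$. So the units and connections of the copy between $y_{j-1}$ and $y'_j$ contribute at least $-\frac12(\|y_{j-1}\|^2+\|y'_j\|^2)$ to $\langle z,(I-W)z\rangle$. The remaining terms are $\sum_j(\|y_j\|^2+\|y_j'\|^2+\langle y_j,y_j'\rangle)$. Hence
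$$\langle z,(I-W)z\rangle\ge\frac12\sum_j\|y_j+y'_j\|^2\ge\frac1{2R}\Big\|\sum_j(y_j+y_j')\Big\|^2 .$$
Multiplying by $\gamma/R$ gives (1). ∎

### A.7 Proof of Lemma 4.3

**(1)** Fix a ball and a compact subset of $V$. Let a bar denote the average over translates by a small centered cube $Q$. If $Q$ is small enough, $\bar N$ is close to $N$ everywhere, and $D\bar N$ is close to $DN$ on the compact set.

By Goujon's theorem, some $A\in\mathcal N_\kappa$, given by a single MLP, is arbitrarily close to $N$ on a large ball. By the divergence theorem, $\|D\bar A(x)-D\bar N(x)\|\le C_Q\sup_{x+Q}\|A-N\|$. So $\bar A$ and $D\bar A$ are close to $\bar N$ and $D\bar N$.

Now replace the integral defining $\bar A$ by an average over a fine grid in $Q$. The result belongs to $\mathcal N_\kappa$. The derivative $DA$ is bounded, and it is locally constant off finitely many hyperplanes. The fraction of grid cells of $x+Q$ that meet those hyperplanes tends to zero uniformly in $x$. Thus the grid averages and their derivatives converge to $\bar A$ and $D\bar A$ in $L^\infty$.

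Exhausting $\mathbb R^n$ and $V$ gives the sequence $N^l$. We can arrange that $\|N^l-N\|\le1/l$ on $\{\|x\|\le l\}$.

**(2)** Replace $N^l$ by $\operatorname{ReLU}(N^l-1/l)$. On $\{\|x\|\le l\}$, this changes the derivative of an entry only where the corresponding entry of $N$ is at most $2/l$. The gradient of a nonnegative $C^1$ function vanishes at its zeros. By compactness, it is uniformly small on these sets as $l\to\infty$. So the derivatives still converge.

**(3)** Translate the input of $N^l$ by a vector tending to zero, chosen so that the map is affine near every point of $Z$. Its errors in value and derivative on $Z$ tend to zero.

Fix finitely many continuous piecewise affine maps, each affine near the points of $Z$, whose values and derivatives on $Z$ span all possible data. Every continuous piecewise affine map with finitely many pieces is a ReLU MLP (Arora et al., 2018), so each lies in $\mathcal N_C$ for some $C$. Remove the errors by adding a linear combination of these maps. Its coefficients tend to zero, so for large $l$ the result belongs to $\mathcal N_{\kappa'}$. ∎
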